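\documentclass[a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}[lem]{Theorem}
\newtheorem{cor}[lem]{Corollary}
\newtheorem{assum}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{rmk}{Remark}[section]

\newcommand{\p}{\mathcal{P}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\LL}{\mathbf{L}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\Gp}{\Gamma^{\mathrm{p}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\esssup}{ess\,sup}

\begin{document}

\title{Cost-Biased Adaptive Control with Limited Model Information: A Counterexample and a Short Optimality Proof for a Pulsed Controller}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a networked system, each subcontroller may have to be designed from a small part of the plant model. Farokhi and Johansson stated that a networked version of the Campi--Kumar adaptive controller nevertheless attains the optimal ergodic quadratic cost for almost every plant. We show that this theorem is false as stated. For a family with three scalar subsystems that meets all its hypotheses, almost every plant has infinite cost with positive probability. We then give a short, self-contained proof of the same conclusion, under the same hypotheses, after one change to the controller: at $O(\sqrt{\log T})$ of the first $T$ time steps, a pulse sequence replaces the feedback. The estimator and its use of private model information are kept. The proof covers every controllable and detectable plant in the model set, with Gaussian noise and full state measurement. If almost all plants are controllable and observable, the pulsed strategy therefore has competitive ratio one for all plant and design graphs.
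\end{abstract}

\section{Introduction}
The designer of one part of a large interconnected system seldom has an accurate model of the other parts. The price of this ignorance can be measured by the competitive ratio, which compares the resulting cost with that of an optimal design based on the whole model.

Langbort and Delvenne~\cite{LD} introduced this viewpoint, and Farokhi, Langbort, and Johansson~\cite{FLJ} developed it for structured static feedback. In those settings, local model information generally forces a ratio larger than one. Farokhi and Johansson~\cite{FJ} then turned to adaptive control. In their strategy $\Gamma^*$, each subcontroller fits a model of the entire plant by the cost-biased method of Campi and Kumar~\cite{CK}, subject to the parameters it knows. It then applies its own rows of the optimal gain for that model. Their main result, Theorem~3.3,\footnote{Statement and equation numbers for~\cite{FJ} refer to the arXiv version.} asserts that $\Gamma^*$ almost surely attains the optimal cost for almost every plant.

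Our aim was a simpler proof of that theorem. \emph{It cannot be proved as stated, because it is false.} In Theorem~\ref{thm:counter}, each of three subcontrollers adopts a model in which its own actuator is useless and its neighbor's is strong. Nobody acts, so the data never refute these models, and the state diverges. We prove a corrected statement instead. Theorem~\ref{thm:main} gives the conclusion of~\cite[Theorem~3.3]{FJ}, under its assumptions and for arbitrary graphs, for a strategy $\Gp$ that follows the rule of $\Gamma^*$ except during rare pulse experiments of fixed length. This also establishes the claim of~\cite{FJ} that some strategy with limited model information has competitive ratio one.

For a single controller, optimal adaptive schemes have long been known. Besides cost biasing~\cite{CK}, there is diminishing random excitation~\cite{CG}, which Guo~\cite{Guo} combined with weighted least squares and random regularization. Liu and Zhao~\cite{LZ} give a recent version under weaker plant and noise assumptions than ours. Subcontrollers could run identical copies of such a scheme, but they would have to discard their private information and share any randomization.

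Our tools also have precedents. Occasional probing appears in Lai and Wei~\cite{LW87}. Chen and Hazan~\cite{CH} identify unstable plants with large pulses. The closest construction is that of Z.~Liu~\cite{Liu}, whose finite-horizon supervisor uses pulses $2n$ steps apart, where $n$ is the state dimension, scaled by the running maximum of the signals. Lemma~\ref{lem:est} is a bound of the type found in~\cite{LW82}, proved by the method of mixtures~\cite{PKL,APS}. The rank argument in Lemma~\ref{lem:pulse} is an elementary relative of the lemma of Willems et al.~\cite{WRMD}. Comparison with the optimal loop under the same noise, as in Lemma~\ref{lem:cost}, is used in~\cite{FTM}.

Our contributions are the counterexample and a short argument that joins these tools. An experiment that dwarfs all earlier signals is asymptotically noise-free and starts from rest, so excitation reduces to linear algebra. One induction then yields stability and convergence of the gains together, and the triangle inequality yields the cost. Unlike~\cite{FJ}, we need no Bellman decomposition, no higher moments of the state, and no theorem from~\cite{CK}. Unlike~\cite{Guo,LZ}, we need no self-convergence theory, no uniform stabilizability of the estimates, and no excitation analysis in closed loop. We quote only textbook facts on linear-quadratic control and probability.

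Section~\ref{sec:PF} recalls the setting, and Section~\ref{sec:results} proves the corrected theorem. Section~\ref{sec:example}, which needs only the definition of $\Gamma^*$, gives the counterexample. Section~\ref{sec:conclusion} concludes, and the appendices contain the auxiliary proofs.

\subsection{Notation}\label{sec:notation}
We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, and $\langle\cdot,\cdot\rangle$ for the associated inner product. For a sequence $y$, let $\|y\|_T=(\sum_{k=0}^{T-1}\|y(k)\|^2)^{1/2}$. The standard basis vectors are $e_1,e_2,\dots$. Constants, including those implicit in $O(\cdot)$, may depend on the plant and the sample path, but not on time indices.

Fix $Q\geq0$ and $R>0$. Call $(A,B)$ \emph{regular} if it is stabilizable and $(A,Q^{1/2})$ is detectable. We use the following standard facts~\cite{LR,KV}. The regular pairs form an open set. On this set, the equation
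\[
X=Q+A^\top XA-A^\top XB(R+B^\top XB)^{-1}B^\top XA
\]
has a unique positive semidefinite solution $X=\X(A,B)$. This solution is continuous in $(A,B)$, is the limit obtained by iterating the right-hand side from zero, and is positive definite if $(A,Q^{1/2})$ is observable. The gain
\[
\LL(A,B)=-(R+B^\top XB)^{-1}B^\top XA
\]
makes the spectral radius of $A+B\LL(A,B)$ less than one.

\section{Problem Formulation}\label{sec:PF}
The setting and both assumptions are those of~\cite{FJ}.

\subsection{Plant Model}
A plant $P=(A,B)$ evolves according to
\begin{equation}\label{eq:plant}
x(k+1)=Ax(k)+Bu(k)+w(k),\qquad x(0)=0,
\end{equation}
where $x(k)\in\mathbb{R}^n$, $u(k)\in\mathbb{R}^m$, and the $w(k)$ are independent standard Gaussian vectors. The signals are split into blocks $x_i,u_i,w_i$ for $N$ subsystems. A directed plant graph with adjacency matrix $S^\p$ imposes $A_{ij}=0$ and $B_{ij}=0$ whenever $s^\p_{ij}=0$. The plant lies in a known set $\p=\mathcal{A}\times\mathcal{B}$ of such pairs. Lebesgue measure always refers to the space of entries that the graph leaves free.

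\begin{assum}\label{asm:1}
$\p$ is compact and has positive measure, and almost all its members are controllable.
\end{assum}

\subsection{Adaptive Controller}
Subcontroller $i$ chooses $u_i(k)$ as a function of the history $x(0),\dots,x(k)$, $u(0),\dots,u(k-1)$. All subcontrollers observe this entire history.

\subsection{Control Design Strategy}
A strategy $\Gamma$ assigns $N$ subcontrollers to each $P\in\p$. A directed design graph with adjacency matrix $S^{\mathcal C}$ specifies the model information: subcontroller $i$ \emph{knows} block row $j$ of $[A\;B]$ if $s^{\mathcal C}_{ij}\neq0$. We write $\Gamma\in\mathcal{C}$ if the control law of each subcontroller depends on $P$ only through the rows it knows.

\subsection{Performance Metric}
The cost of a controller $\mathbf K$ is
\[
J_P(\mathbf K)=\limsup_{T\to\infty}\frac1T\sum_{k=0}^{T-1}\left[x(k)^\top Qx(k)+u(k)^\top Ru(k)\right].
\]

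\begin{assum}\label{asm:2}
For almost every $A\in\mathcal A$, $(A,Q^{1/2})$ is observable.
\end{assum}

For a regular plant, the benchmark $\mathbf K^*(P)$ is the optimal feedback $u=\LL(A,B)x$, whose cost is $\tr\X(A,B)$ almost surely. Given a positive continuous probability density $f$ on $\p$, the average and supremum competitive ratios are
\[
r^{\mathrm{ave}}_\p(\Gamma)=\int_\p\frac{J_P(\Gamma(P))}{J_P(\mathbf K^*(P))}f(P)\,\mathrm dP,
\qquad
r^{\mathrm{sup}}_\p(\Gamma)=\esssup_{P\in\p}\frac{J_P(\Gamma(P))}{J_P(\mathbf K^*(P))}.
\]

\section{Main Results}\label{sec:results}
We begin with the estimator of~\cite{FJ}. Identify $P$ with $\theta=[A\;B]$, and let $z(k)=[x(k)^\top\;u(k)^\top]^\top$. Fix weights $\mu(k)\geq0$ with $\mu(k)\to\infty$ and $\mu(k)=o(\log k)$, and put
\[
\W_k(\hat\theta)=\mu(k)\tr\X(\hat\theta)+\sum_{t=0}^{k-1}\|x(t+1)-\hat\theta z(t)\|^2 .
\]
Subcontroller $i$ minimizes $\W_k$ over the set $\p_i$ of regular models in $\p$ that agree with $\theta$ in the rows it knows.\footnote{Line~6 of Algorithm~1 in~\cite{FJ} transposes the indices of $S^{\mathcal C}$. Neither of our theorems is affected: the first uses only $\theta\in\p_i$, and the second has $S^{\mathcal C}=I$.} Let $\mathbf T_i$ select the rows belonging to $u_i$.

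Next we define the pulses. Let $\ell=2nm$. The test signal $v(0),\dots,v(\ell-1)$ in $\mathbb R^m$ is zero except that
\[
v(2n(h-1))=e_h,\qquad h=1,\dots,m.
\]
Let $M(k)$ be the largest of the numbers $1$, $\|x(t)\|$ for $t\leq k$, and $\|u(t)\|$ for $t<k$. For $j\geq1$, experiment $j$ has starting time and amplitude
\[
t_j=\ell\,2^{j^2},\qquad s_j=jM(t_j).
\]
Every subcontroller can compute these from the history, so Algorithm~\ref{alg} defines a strategy $\Gp\in\mathcal C$. Experiments occupy $O(\sqrt{\log T})$ of the first $T$ steps. \emph{Deleting Line~\ref{line:pulse} gives the strategy $\Gamma^*$ of~\cite{FJ}.}

\begin{algorithm}[t]
\caption{Subcontroller $i$ of $\Gp(P)$.}\label{alg}
\begin{algorithmic}[1]
\State Choose any regular initial estimate $\theta^{(i)}(0)$, and apply $u_i(0)=0$.
\For{$k=1,2,\dots$}
\State If $k$ is even, let $\theta^{(i)}(k)$ minimize $\W_k$ over $\p_i$.
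\State If $k$ is odd, let $\theta^{(i)}(k)=\theta^{(i)}(k-1)$.
\State Set $u_i(k)=\mathbf T_i\LL(\theta^{(i)}(k))x(k)$.
\State If $k=t_j+r$ with $j\geq1$ and $0\leq r<\ell$, use $u_i(k)=s_j\mathbf T_iv(r)$ instead.\label{line:pulse}
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{rmk}
The assumptions allow nonregular models, so the minimum need not be attained. In that case, take any point within $1$ of the infimum, or keep the previous estimate if $\p_i$ is empty. All choices, including the initial one, are Borel functions of the known rows and the history. For regular $P$ we have $\theta\in\p_i$, and the only property of the minimization used in this section is
\begin{equation}\label{eq:fit}
\W_k(\theta^{(i)}(k))\leq\W_k(\theta)+1,\qquad k=2,4,\dots.
\end{equation}
\end{rmk}

Let $V(k)=\sum_{t<k}z(t)z(t)^\top$, and let $\lambda(k)$ be its smallest eigenvalue. Both $\lambda$ and $M$ are nondecreasing. We use three lemmas, proved in Appendices~\ref{app:est}--\ref{app:cost}. The first bounds the estimation error.

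\begin{lem}\label{lem:est}
Let $P\in\p$ be regular. Under Algorithm~\ref{alg}, there is almost surely a constant $C_0$ such that
\[
\|\theta^{(i)}(k)-\theta\|^2\leq C_0\frac{\log(kM(k))}{\lambda(k)}
\]
for all $i$ and all even $k\geq2$ with $\lambda(k)\geq1$.
\end{lem}

The second describes the effect of one experiment.

\begin{lem}\label{lem:pulse}
Let $P\in\p$ be controllable. Under Algorithm~\ref{alg}, we have $s_j\geq j!$, and there are almost surely constants $c,C_1>0$ such that, for all large $j$,
\[
\max_{k<t_{j+1}}\|w(k)\|\leq s_j,\qquad M(t_j+\ell)\leq C_1s_j,\qquad \lambda(t_j+\ell)\geq cs_j^2 .
\]
\end{lem}

The third shows that a small input error does not change the cost.

\begin{lem}\label{lem:cost}
Let $P$ be regular, let $\mathbf K$ be any controller, and put $d(k)=u(k)-\LL(A,B)x(k)$. If $\|d\|_T=o(\|x\|_T+\sqrt T)$ almost surely, then $J_P(\mathbf K)=J_P(\mathbf K^*(P))$ almost surely.
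\end{lem}

Together they give the corrected theorem.

\begin{thm}\label{thm:main}
Let the plant and design graphs be arbitrary. If $P=(A,B)\in\p$ is controllable and $(A,Q^{1/2})$ is detectable, then
\[
J_P(\Gp(P))=J_P(\mathbf K^*(P))\quad\text{almost surely}.
\]
In particular, under Assumptions~\ref{asm:1} and~\ref{asm:2}, this holds for all $P\in\p$ outside a set of measure zero.
\end{thm}

\begin{proof}
Fix a sample path on which the conclusions of Lemmas~\ref{lem:est} and~\ref{lem:pulse} hold. Put $K^o=\LL(A,B)$, and let $K(k)$ have block rows $\mathbf T_i\LL(\theta^{(i)}(k))$. Thus $u(k)=K(k)x(k)$ outside the experiments. Since $A+BK^o$ is stable, there are a norm $|\cdot|$ on $\mathbb R^n$ and numbers $\alpha<1$ and $\varepsilon>0$ such that
\[
|(A+BK)x|\leq\alpha|x|\quad\text{for all $x$, whenever }\|K-K^o\|\leq\varepsilon .
\]
Let $\mathcal I_j=\{t_j+\ell,\dots,t_{j+1}\}$. In Items~1 and~2, $j$ is large and $k\in\mathcal I_j$.

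\medskip\noindent\textsc{Item 1}: \emph{There is a constant $C_2$ such that, if $\|K(t)-K^o\|\leq\varepsilon$ for all $t\in\mathcal I_j$ with $t<k$, then $M(k)\leq C_2s_j$.}

For these $t$,
\[
|x(t+1)|\leq\alpha|x(t)|+|w(t)|,\qquad \|u(t)\|\leq(\|K^o\|+\varepsilon)\|x(t)\|.
\]
By Lemma~\ref{lem:pulse}, $M(t_j+\ell)\leq C_1s_j$ and $\|w(t)\|\leq s_j$. Summing a geometric series proves the claim, with $C_2$ independent of $j$ and $k$.

\medskip\noindent\textsc{Item 2}: \emph{There are numbers $\varepsilon_j\to0$ such that, if $M(k)\leq C_2s_j$, then $\|K(k)-K^o\|\leq\varepsilon_j$.}

Since $t_j+\ell$ is even, the estimates in use at time $k$ were computed at an even time in $[t_j+\ell,k]$. Lemmas~\ref{lem:est} and~\ref{lem:pulse} therefore give, for every $i$,
\[
\|\theta^{(i)}(k)-\theta\|^2\leq\frac{C_0\log(C_2t_{j+1}s_j)}{cs_j^2}.
\]
The right-hand side tends to zero, because $\log t_{j+1}=O(j^2)$ and $s_j\geq j!$. The claim follows from the continuity of $\LL$ at $\theta$, applied to each block row of $K(k)$.

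\medskip\noindent\textsc{Item 3}: \emph{The hypothesis of Lemma~\ref{lem:cost} holds.}

Take $j$ so large that $\varepsilon_j\leq\varepsilon$. The hypothesis of Item~1 is vacuous at $k=t_j+\ell$. By induction on $k$, Items~1 and~2 give
\begin{equation}\label{eq:both}
M(k)\leq C_2s_j\quad\text{and}\quad\|K(k)-K^o\|\leq\varepsilon_j\qquad\text{for all }k\in\mathcal I_j .
\end{equation}
At $k=t_{j+1}$, this yields $s_{j+1}\leq C_2(j+1)s_j$. Hence $\log s_j=O(j\log j)$, and so $js_j^2=o(t_j)$.

Now let $t_j<T\leq t_{j+1}$. At most $j\ell$ times $k<T$ belong to experiments, and at each of them $\|d(k)\|\leq(1+\|K^o\|)M(t_j+\ell)=O(s_j)$. They contribute $O(js_j^2)=o(T)$ to $\|d\|_T^2$. At the other times, $d(k)=(K(k)-K^o)x(k)$, and $K(k)\to K^o$ along these times by~\eqref{eq:both}. They contribute $o(\|x\|_T^2+T)$. Lemma~\ref{lem:cost} now gives the theorem.
\end{proof}

The statement about competitive ratios follows (Appendix~\ref{app:cor}).

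\begin{cor}\label{cor}
Under Assumptions~\ref{asm:1} and~\ref{asm:2}, and for all plant and design graphs, $r_\p^{\mathrm{ave}}(\Gp)=r_\p^{\mathrm{sup}}(\Gp)=1$ almost surely.
\end{cor}

\begin{rmk}
Lemma~\ref{lem:cost} also shortens the argument for the original strategy $\Gamma^*$ in any case where Lemma~3.1 of~\cite{FJ} is valid. Suppose, as that paper's proof does, that the gains are bounded, that the times with $\|K(k)-K^o\|>\rho$ have density zero for every $\rho>0$, and that $\sum_{k<T}\|x(k)\|^4=O(T)$. Then
\[
\|d\|_T^2\leq\Big(\sum_{k<T}\|K(k)-K^o\|^4\Big)^{1/2}\Big(\sum_{k<T}\|x(k)\|^4\Big)^{1/2}=o(T).
\]
This line and Lemma~\ref{lem:cost} replace the whole five-term analysis in~\cite{FJ}. The next section shows that these suppositions can fail.
\end{rmk}

\section{Example}\label{sec:example}
We now show that Theorem~\ref{thm:main} fails without the pulses. Take three scalar subsystems in a ring,
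\[
x_{i+1}(k+1)=a_ix_i(k)+b_iu_i(k)+w_{i+1}(k),
\]
with indices modulo $3$, and let $Q=R=I$. The plant graph is the directed cycle, so the free entries are exactly $(a,b)\in\mathbb R^3\times\mathbb R^3$. Let $S^{\mathcal C}=I$. Subcontroller $i$ then knows the model of its own subsystem, namely $(a_{i-1},b_{i-1})$. With $\mathcal D=[1/10,1/5]$, put
\[
\mathcal A=[2,3]^3,\qquad
\mathcal B=\mathcal D^3\cup\bigcup_{i=1}^3\{b\;|\;b_{i-1}\in\mathcal D,\ b_i=0,\ b_{i+1}=3\}.
\]
The set $\p=\mathcal A\times\mathcal B$ is compact with positive measure, and almost all its members have $b\in\mathcal D^3$. Every member is observable, since $Q=I$. Every member is controllable, since the range of $B$ contains a coordinate axis and $A$ permutes the axes cyclically. Thus Assumptions~\ref{asm:1} and~\ref{asm:2} hold. Moreover, $\X$ and $\LL$ are continuous on all of $\p$, and all minima in the algorithm are attained.

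\begin{thm}\label{thm:counter}
In this example, let $a\in[2,3]^3$ and $b\in\mathcal D^3$. For any weights $\mu(k)\to\infty$, any initial estimates, and any rule for breaking ties,
\[
\mathbb P\{J_P(\Gamma^*(P))=\infty\}>0 .
\]
The probability is one if all weights are positive and each initial estimate minimizes $\W_0$ over $\p_i$. Consequently, Theorem~3.3 and Corollary~3.4 of~\cite{FJ} are false as stated.
\end{thm}

\begin{proof}
Subcontroller $i$ must take $\hat b_{i-1}=b_{i-1}\in\mathcal D$. Its candidates $\hat b$ therefore lie in $\mathcal D^3$, apart from the single point $\beta^{(i)}$ given by
\[
\beta^{(i)}_{i-1}=b_{i-1},\qquad\beta^{(i)}_i=0,\qquad\beta^{(i)}_{i+1}=3 .
\]

\noindent\textsc{Item 1}: \emph{The cost bias favors $\beta^{(i)}$, which prescribes $u_i=0$.}

For any model $(\hat a,\hat b)\in\p$, the Riccati iteration preserves diagonal matrices. Hence $\X=\diag(p_1,p_2,p_3)$ and $\LL$ are diagonal, with
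\[
p_h=1+\frac{\hat a_h^2p_{h+1}}{1+\hat b_h^2p_{h+1}},\qquad
\LL_{hh}=-\frac{\hat a_h\hat b_hp_{h+1}}{1+\hat b_h^2p_{h+1}} .
\]
If $\hat b=\beta^{(i)}$, then row $i$ of $\LL$ is zero, and
\[
p_{i+1}\leq1+9/9=2,\qquad p_i\leq1+9\cdot2=19,\qquad p_{i-1}\leq1+9\cdot19=172 .
\]
Thus $\tr\X\leq193$. If instead $\hat b\in\mathcal D^3$, let $p=\min_hp_h$. The formula for $p_h$ is increasing in $p_{h+1}$, so $p>4p/(1+p/25)$. This gives $p>75$ and $\tr\X>225$. Therefore
\begin{equation}\label{eq:gap}
\tr\X(\hat a,\hat b)-\tr\X(\hat a,\beta^{(i)})>32\qquad\text{for all }\hat a\in\mathcal A,\ \hat b\in\mathcal D^3 .
\end{equation}

\noindent\textsc{Item 2}: \emph{With positive probability, the input is eventually zero forever.}

Choose an even $k_0\geq2$ such that $\mu(k)\geq1$ for $k\geq k_0$. Let $\mathcal E$ be the event
\[
\sum_{t<k_0}\big(\|x(t+1)\|+3\|x(t)\|+3\|u(t)\|\big)^2<32 .
\]
The gains have a deterministic bound, so $\mathcal E$ occurs whenever $w(0),\dots,w(k_0-1)$ are small enough. Hence $\mathbb P(\mathcal E)>0$.

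On $\mathcal E$, let $k\geq k_0$ be even, and suppose that $u(t)=0$ for $k_0\leq t<k$. This is vacuous for $k=k_0$. The squared residuals in $\W_k$ with $t\geq k_0$ do not depend on $\hat b$. Those with $t<k_0$ sum to less than $32$ for every model, since $\hat A$ and $\hat B$ have operator norm at most $3$. By~\eqref{eq:gap}, replacing any $\hat b\in\mathcal D^3$ by $\beta^{(i)}$, with $\hat a$ unchanged, strictly decreases $\W_k$. Every minimizer over $\p_i$ thus has $\hat b=\beta^{(i)}$, and so $u_i(k)=u_i(k+1)=0$ for each $i$. By induction, $u(k)=0$ for all $k\geq k_0$ on $\mathcal E$.

If all weights are positive and the initial estimates minimize $\W_0$, the same induction runs from $k_0=0$ on every sample path, because no residual ever depends on $\hat b$.

\medskip\noindent\textsc{Item 3}: \emph{The cost is then infinite.}

With zero input from time $k_0$ on, $x(k)=A^{k-k_0}y(k)$, where
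\[
y(k)=x(k_0)+\sum_{t=k_0}^{k-1}A^{k_0-1-t}w(t).
\]
Since $\|A\xi\|\geq2\|\xi\|$ for all $\xi$, the sum converges almost surely. Its limit is a nondegenerate Gaussian vector independent of $x(k_0)$. Thus $y(k)$ almost surely has a nonzero limit, and $\|x(k)\|\geq2^{k-k_0}\|y(k)\|\to\infty$. The cost is infinite, whereas $J_P(\mathbf K^*(P))=\tr\X(A,B)$ is finite.
\end{proof}

The faulty step in~\cite{FJ} is its Lemma~3.1, which applies results of~\cite{CK} to each subcontroller separately. Those results concern a plant driven by the optimal gain of the current estimate, so that the data test the performance the estimate promises. Under $\Gamma^*$, the plant is driven by rows taken from $N$ different gains. In the example, $K(k)=0$ for all $k\geq k_0$ on $\mathcal E$, although $\LL(A,B)\neq0$. This contradicts equation~(8) of that lemma.

\section{Conclusion}\label{sec:conclusion}
Cost biasing alone does not guarantee optimality, or even stability, when subcontrollers hold different model information. Adding rare pulses restores the conclusion of the Farokhi--Johansson theorem under its original hypotheses and permits a short proof. The guarantee concerns only the long-run average cost, and the pulses may cause large transients. We have not treated plants that are stabilizable but not controllable, an extension mentioned in~\cite[Remark~2.1]{FJ}. Nor have we determined whether the unmodified strategy is optimal on special model sets, such as products of intervals.

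\appendix

\section{Proof of Lemma~\ref{lem:est}}\label{app:est}
Write $V=V(k)$, $G=I+V$, $S=\sum_{t<k}w(t)z(t)^\top$, and $\Lambda=\log(kM(k))$. The vector $z(t)$ is determined by $w(0),\dots,w(t-1)$. Hence, for each fixed $D\in\mathbb R^{n\times(n+m)}$,
\[
\exp\Big(\langle S,D\rangle-\tfrac12\|DV^{1/2}\|^2\Big)=\prod_{t<k}\exp\Big(w(t)^\top Dz(t)-\tfrac12\|Dz(t)\|^2\Big)
\]
is a positive martingale in $k$ with mean one. So is its average over a matrix $D$ with independent standard Gaussian entries. Completing the square shows that this average equals
\[
(\det G)^{-n/2}\exp\big(\tfrac12\|SG^{-1/2}\|^2\big).
\]
A positive martingale is almost surely bounded, and $G\leq(1+2kM(k)^2)I$. Thus, for $k\geq2$,
\[
\|SG^{-1/2}\|^2\leq n\log\det G+O(1)=O(\Lambda).
\]

Now let $k\geq2$ be even with $\lambda(k)\geq1$, so that $G\leq2V$. Put $\Delta=\theta^{(i)}(k)-\theta$ and $\eta=\|\Delta V^{1/2}\|$. The residuals of $\theta^{(i)}(k)$ are $w(t)-\Delta z(t)$. Expanding~\eqref{eq:fit} and dropping the nonnegative bias term on its left gives
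\[
\eta^2\leq2\langle S,\Delta\rangle+\mu(k)\tr\X(\theta)+1
\leq2\sqrt2\,\|SG^{-1/2}\|\,\eta+O(\Lambda).
\]
It follows that $\lambda(k)\|\Delta\|^2\leq\eta^2=O(\Lambda)$. \qed

\section{Proof of Lemma~\ref{lem:pulse}}\label{app:pulse}
We have $s_1\geq1$ and $M(t_{j+1})\geq\|u(t_j)\|=s_j$, so $s_j\geq j!$. Gaussian tails and the Borel--Cantelli lemma give $\|w(k)\|^2=O(\log k)$ almost surely. Hence
\[
\max_{k<t_{j+1}}\|w(k)\|=O(j)=o(s_j),
\]
which proves the first bound. Also $\|x(t_j)\|\leq s_j/j$. Dividing~\eqref{eq:plant} by $s_j$ therefore shows that $x(t_j+r)/s_j\to\xi(r)$ for $0\leq r\leq\ell$, where
\[
\xi(0)=0,\qquad\xi(r+1)=A\xi(r)+Bv(r).
\]
This proves the second bound. With $\zeta(r)=[\xi(r)^\top\;v(r)^\top]^\top$, it also gives
\[
\frac{V(t_j+\ell)}{s_j^2}\geq\sum_{r<\ell}\frac{z(t_j+r)z(t_j+r)^\top}{s_j^2}\longrightarrow\sum_{r<\ell}\zeta(r)\zeta(r)^\top .
\]
For the third bound, it remains to show that the $\zeta(r)$ span $\mathbb R^{n+m}$.

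Suppose that $p^\top\xi(r)+q^\top v(r)=0$ for all $r<\ell$. We show by induction on $h$ that $q_h=0$ and $p^\top A^\sigma Be_h=0$ for all $\sigma\geq0$. By the induction hypothesis, the first $h-1$ pulses contribute nothing to $p^\top\xi(r)$. The equation at $r=2n(h-1)$ thus gives $q_h=0$. The input is zero at the next $n$ times, whose equations give $p^\top A^\sigma Be_h=0$ for $0\leq\sigma<n$. The Cayley--Hamilton theorem extends this to all $\sigma$, completing the induction. Hence $q=0$, and controllability gives $p=0$. \qed

\section{Proof of Lemma~\ref{lem:cost}}\label{app:cost}
Put $K^o=\LL(A,B)$, $F=A+BK^o$, and $\gamma=\sum_{r\geq0}\|F^r\|<\infty$. Let $x^o$ and $u^o=K^ox^o$ be the signals of the optimal loop under the same noise. Then
\[
x^o(k)=\sum_{t<k}F^{k-1-t}w(t),\qquad x(k)-x^o(k)=\sum_{t<k}F^{k-1-t}Bd(t).
\]
By the triangle inequality, $\|x^o\|_T\leq\gamma\|w\|_T$ and $\|x-x^o\|_T\leq\gamma\|B\|\,\|d\|_T$. The strong law of large numbers gives $\|w\|_T=O(\sqrt T)$. Thus $\|x\|_T\leq O(\sqrt T)+o(\|x\|_T)$, so $\|x\|_T=O(\sqrt T)$ and $\|d\|_T=o(\sqrt T)$. Since $u-u^o=d+K^o(x-x^o)$, we obtain
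\[
\|x-x^o\|_T+\|u-u^o\|_T=o(\sqrt T).
\]
The square root of the cost accumulated up to time $T$ is the seminorm $(\|Q^{1/2}x\|_T^2+\|R^{1/2}u\|_T^2)^{1/2}$. Its values at $(x,u)$ and $(x^o,u^o)$ therefore differ by $o(\sqrt T)$. Divide by $\sqrt T$ and take upper limits. \qed

\section{Proof of Corollary~\ref{cor}}\label{app:cor}
Almost every $P\in\p$ is controllable and observable. For each such $P$, Theorem~\ref{thm:main} gives $J_P(\Gp(P))=J_P(\mathbf K^*(P))=\tr\X(A,B)\in(0,\infty)$ almost surely. Both costs are jointly measurable in the plant and the noise. By Fubini's theorem, for almost every noise sequence their ratio equals one at almost every $P$. Its $f$-average and its essential supremum are then both one. \qed

\end{document}
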